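# Straggler Tolerance Beyond the Field Size in Sparse and Private Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many stragglers can be tolerated when a product of two private sparse matrices over $\mathbb F_q$, with independent and identically distributed entries, is outsourced to $n$ non-colluding workers. The scheme of Egger, Xhemrishi, Wachter-Zeh and Bitar decodes from any three responses and uses tasks of the same size as the inputs. For fixed input sparsity, its relative leakage can be kept at $O(1/\log q)$ up to $n=q$. We prove that this fails at $n=q+1$ for every scheme that encodes the two matrices separately and decodes linearly without error. If $n>\max\{q,3\}$, then with three responses and input-sized tasks the two relative leakages sum to at least $1/9$. This holds for all matrix dimensions and all sparsity levels. For memoryless encoders the bound is $1/2$, which is attained for uniform inputs. Over large fields and with bounded size overhead, such encoders reach vanishing leakage only if the product of the numbers of non-zero entries in the two shares doubles. For every $n$ and large enough matrices, we construct sparse schemes that asymptotically meet this factor of two, and schemes that avoid it by waiting for a fourth response.

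## I. Introduction

A main node wants untrusted workers to compute the product of two sparse matrices $\mathbf A$ and $\mathbf B$ over $\mathbb F_q$. The tasks should be sparse, they should reveal little, and slow workers should not delay the result.

Sparse shares with a controlled leakage were introduced in [3], [4] for two shares. Egger et al. [1], see also [2], extend them to $n$ workers. Worker $i$ multiplies $\mathbf A+\theta_i\mathbf R$ by $\mathbf B+\theta_i\mathbf S$, and any three products determine $\mathbf{AB}$. They find that the leakage grows with $n$, and that the growth is negligible for $n\ll q$. Since the points $\theta_i$ must be distinct, their analysis stops at the field size.

One might expect this restriction to be an artifact of scalar evaluation points. In storage it is: MDS array codes of any length exist over any field once the symbols are long enough, e.g., [14]. Sparse secret sharing has even more freedom, because it allows some leakage and non-linear encoders.

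Known results do not decide the matter. Mirandola and Zémor [5] show that, apart from boundary cases, two MDS codes whose componentwise product has the least possible dimension are Reed–Solomon codes. Abspoel [6] proves a related uniqueness theorem for Shamir's scheme. These are the closest precursors of our converse, but they concern shares that are single field elements. Bounds for linear secure matrix multiplication are given in [7], and field-size restrictions are derived from length bounds for scalar MDS codes in [8], [9]. Escudero and Soria-Vazquez [10] obtain multiplicative Shamir sharing over a non-commutative ring when its center supplies the evaluation points, and design protocols for the case where it does not. Codes for $n>q$ without privacy appear in [11].

In this work, we show that the restriction is inherent for separate encoders and linear zero-error decoders. With three responses and input-sized tasks, more than $\max\{q,3\}$ workers force a constant fraction of an input to leak. To our knowledge, this is the first field-size barrier for private matrix multiplication that holds for array codes of unbounded dimension and that survives a constant relative leakage. For memoryless encoders, which include those of [1], we find the exact price of passing the barrier with three responses: a factor of two in the size of the task or, over large fields, in the product of the numbers of non-zero entries. A fourth response removes the barrier.

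## II. Preliminaries

*Notation:* We write $[n]=\{1,\dots,n\}$. Entropies are in base $q$, and $H_b(p)$ is the entropy of a Bernoulli variable with parameter $p$. Linearity and dimension refer to $\mathbb F_q$.

*System Model:* The inputs $\mathbf A\in\mathbb F_q^{k\times\ell}$ and $\mathbf B\in\mathbb F_q^{\ell\times m}$ have independent entries. Each entry is zero with probability $s\in(0,1)$ and is otherwise uniform on $\mathbb F_q^*$. The case $s=1/q$ gives uniform inputs.

**Definition 1.** A *scheme* consists of two arbitrary randomized encoders with independent randomness,
$$\mathbf A\mapsto(\mathbf F_1,\dots,\mathbf F_n),\qquad \mathbf B\mapsto(\mathbf G_1,\dots,\mathbf G_n),$$
where $\mathbf F_i\in\mathbb F_q^{k'\times\ell'}$ and $\mathbf G_i\in\mathbb F_q^{\ell'\times m'}$. Worker $i$ returns $\mathbf F_i\mathbf G_i$. The scheme has *recovery threshold* $\tau$ if for every set $\mathcal I$ of $\tau$ workers there are fixed linear maps $D_{\mathcal I,i}$ such that, with probability one,
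$$\mathbf{AB}=\sum_{i\in\mathcal I}D_{\mathcal I,i}(\mathbf F_i\mathbf G_i).$$
Its *overhead* is
$$\eta=\max\Big\{1,\frac{k'\ell'}{k\ell},\frac{\ell'm'}{\ell m},\frac{k'm'}{km}\Big\}-1.$$

A scheme is *memoryless* if $\ell'=\ell$, one randomized map is applied independently to each column of $\mathbf A$ to produce the corresponding columns of the $\mathbf F_i$, and the rows of $\mathbf B$ are treated likewise. Entries within a column of $\mathbf A$ or a row of $\mathbf B$ may be mixed arbitrarily. The scheme of [1] is memoryless with $\tau=3$ and $\eta=0$.

The *sparsity* of a share is its expected fraction of zeros. Let $\kappa_A$ be the largest expected number of non-zero entries of an $\mathbf F_i$, divided by that of $\mathbf A$, and define $\kappa_B$ similarly. Suppose a memoryless scheme gives all workers the same sparsities. Then a worker's expected number of non-zero scalar multiplications is $\kappa_A\kappa_B$ times that of computing $\mathbf{AB}$ directly.

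*Privacy Measure:* As in [1], we use the relative leakages
$$\bar\varepsilon_A=\max_i\frac{I(\mathbf A;\mathbf F_i)}{H(\mathbf A)},\qquad \bar\varepsilon_B=\max_i\frac{I(\mathbf B;\mathbf G_i)}{H(\mathbf B)}.$$

## III. Motivating Example

Let the inputs be a row vector $a$ and a column vector $b$, with pads $r$ and $t$. If the two sides use evaluation points $\theta_i$ and $\phi_i$, worker $i$ returns
$$(a+\theta_ir)(b+\phi_it)=ab+\theta_i\,rb+\phi_i\,at+\theta_i\phi_i\,rt.\tag{1}$$
In [1], $\theta_i=\phi_i$, so the middle terms merge and three responses suffice. For matrices, one can obtain more points by letting extension fields act on $\mathbf A$ from the left and on $\mathbf B$ from the right. The middle terms then no longer merge, and there are four unknowns.

Three responses can be restored by sending two rows. Put $a_0=a$, let $a_1,a_2$ be pads, and send worker $i$
$$\begin{pmatrix}a_1-\theta_ia_0\\ a_2-\theta_ia_1\end{pmatrix}\qquad\text{and}\qquad b+\phi_it.\tag{2}$$
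Consider a set $\mathcal I$ of three workers with distinct $\theta_i$ and distinct $\phi_i$. Inverting a Vandermonde matrix gives row vectors $p_h$, $h\in\mathcal I$, with $a_d=\sum_h\theta_h^dp_h$ for $d=0,1,2$. The two rows of worker $i$ are
$$\sum_{h\ne i}(\theta_h-\theta_i)p_h\qquad\text{and}\qquad\sum_{h\ne i}\theta_h(\theta_h-\theta_i)p_h.$$
They are an invertible transform of $(p_h)_{h\neq i}$. The response of worker $i$ therefore yields $p_h(b+\phi_it)$ for both $h\ne i$. For each $h$, two workers supply such a value, which gives $p_hb$. Finally, $ab=\sum_hp_hb$. In effect, every triple of workers holds a replicated sharing of $a$, as used in [12].

*Must every scheme with more than $q$ workers pay with a fourth response, a larger task, or a substantial leakage?* We show that it must, with a single exception at $q=2$, $n=3$.

## IV. Private Sparse Matrix Multiplication with More than $q$ Workers

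We first record what is possible for $n\le q$. The following pads are those of [1, Construction 1] with $p_\star=1/q$.

**Construction 1 (Flagged pads).** Fix $0\le s_d\le s$. Flag every non-zero entry of the input, and flag each zero entry independently with probability $1-s_d/s$. The pads of flagged entries are independent and uniform. All other pads are zero.

For an input entry $\mathtt A$, define
$$\varepsilon_0=\frac{I(\mathtt A;\text{flag})}{H(\mathtt A)}=\frac{H_b(s_d)-sH_b(s_d/s)}{H_b(s)+(1-s)\log_q(q-1)}.$$
The numerator is at most $\log_q2$, so $\varepsilon_0=O(1/\log q)$ for fixed $s$.

**Lemma 1.** *For $3\le n\le q$ there is a memoryless scheme with $\tau=3$, $\eta=0$, sparsity at least $s_d$, and $\bar\varepsilon_A,\bar\varepsilon_B\le\varepsilon_0$.*

*Proof.* Use the $q-1$ tasks $(\mathbf A+\theta\mathbf R,\mathbf B+\theta\mathbf S)$, $\theta\in\mathbb F_q^*$, and the task $(\mathbf R,\mathbf S)$. The last one returns the leading coefficient of the quadratic product polynomial, so any three responses determine it. Given the flags, a share is uniform on the flagged positions and zero elsewhere, whatever the input is. It therefore reveals no more than the flags. An entry is unflagged with probability $s_d$. ∎

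Our main result concerns the next value of $n$.

**Theorem 1.** *If $n>\max\{q,3\}$, every scheme with recovery threshold $3$ satisfies*
$$\bar\varepsilon_A+\bar\varepsilon_B+\eta\ \ge\ \tfrac19.$$
*The same bound holds for recovery threshold $2z+1$ and $n>\max\{q,3\}+2z-2$, when the leakages are maximized over coalitions of $z$ workers.*

The leakage is not confined to one worker. For $\eta=0$, applying the theorem to subsets shows that all but at most $\max\{q,3\}$ workers learn at least $1/18$ of the entropy of $\mathbf A$ or of $\mathbf B$.

The case $q=2$, $n=3$ is a true exception. For even $\ell$, identify pairs of inner coordinates with $\mathbb F_4$ so that the dot product becomes $\mathrm{Tr}(ab)$. The identity $\sum_{\theta\in\mathbb F_4^*}(a+\theta r)(b+\theta t)=ab$ then gives perfect privacy with $\eta=0$.

For memoryless schemes we obtain sharp constants.

**Theorem 2.** *Consider memoryless schemes with recovery threshold $3$ and $n>q$.*

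*(a) If $\eta=0$, then $\bar\varepsilon_A+\bar\varepsilon_B\ge1/2$.*

*(b) If $\bar\varepsilon_A=\bar\varepsilon_B=0$, then $k'm'\ge2km$.*

*(c) Fix $s$. Along any sequence of such schemes with $q\to\infty$, bounded $\eta$, and $\bar\varepsilon_A+\bar\varepsilon_B\to0$, we have $\liminf\kappa_A\kappa_B\ge2$.*

To match part (c), we let the evaluation points vary from row to row and treat their collisions as erasures.

**Construction 2 (Labelled rows and columns).** Take a systematic linear $[N,K]$ code whose positions carry labels in $(\mathbb F_q^*)^n$. Encode each block of $K$ rows of $\mathbf A$ into $N$ rows, and each block of $K$ columns of $\mathbf B$ into $N$ columns. Flag the original entries as in Construction 1, and flag all parity entries. A column $b$ with label $\phi$ is sent to worker $i$ as $b+\phi_it$. A row $a$ with label $\theta$ is sent as the two rows in (2) in the *three-response version*, and as $a+\theta_ir$ in the *four-response version*.

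**Theorem 3.** *The following memoryless schemes exist.*

*(a) Let $n>q$, let $k$ be even, and let $q^{k/2}\ge n$ and $q^m>n$. Then the bound of Theorem 2(a) is attained for uniform inputs, and that of Theorem 2(b) is attained for every $s$.*

*(b) For $q\ge5$ and $n\ge4$ there is $K=O(q^2\log(qn))$ such that the following holds whenever $K$ divides $k$ and $m$. Both versions of Construction 2 have sparsity at least $(1-4/q)s_d$, leakages $\bar\varepsilon_A,\bar\varepsilon_B\le\varepsilon_0$, and $m'\le\frac q{q-4}m$. One has $\tau=3$ and $k'\le\frac{2q}{q-4}k$. The other has $\tau=4$ and $k'\le\frac q{q-4}k$. For fixed $s_d=s$, their values of $\kappa_A\kappa_B$ are at most $2+O(1/q)$ and $1+O(1/q)$, respectively.*

*(c) For every $q$, every $n\ge4$ and $0\le s_d\le s$, there is a scheme with $\tau=4$, $k'=k+2n-2$, $m'=m+2n-2$, sparsity at least $s_d$, and $\bar\varepsilon_A,\bar\varepsilon_B\le s_d/s$.*

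The proof is in the Appendix. Part (c) with $s_d=0$ and large $k,m$ shows that Theorem 1 fails for four responses over every field. The table summarizes the results for fixed $s$ and large $q$.

| Workers | Responses | Overhead $\eta$ | $\bar\varepsilon_A+\bar\varepsilon_B$ |
|---|---|---|---|
| $n\le q$ | 3 | $0$ | $O(1/\log q)$ achievable |
| $n>q$ | 3 | $0$ | at least $1/9$; at least $1/2$ if memoryless |
| any $n$ | 3 | $1+O(1/q)$ | $O(1/\log q)$ achievable |
| any $n$ | 4 | $O(1/q)$ | $O(1/\log q)$ achievable |

For example, take $q=89$ and $s=0.95$ as in [1], and $s_d=0.5$. Lemma 1 serves $89$ workers with total relative leakage below $0.171$. With $90$ workers, every memoryless scheme with $\tau=3$ and $\eta=0$ has total relative leakage at least $0.5$, even if its shares are dense. For $s_d=0.9$ we have $2\varepsilon_0\approx0.61$, so at that sparsity our bounds exhibit the jump only over larger fields.

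## V. Analysis of the Trade-off between Leakage, Task Size and Number of Workers

We first replace an arbitrary scheme by a linear one. We then recover from the decoder, for each triple of workers, an element of $\mathbb F_q\setminus\{0,1\}$ that plays the role of a cross-ratio of evaluation points. The bounds follow because there are only $q-2$ such elements.

Let $\mathcal X$ be the span of all differences of two tuples in the support of $(\mathbf A,\mathbf F_1,\dots,\mathbf F_n)$. Write $A(x)$ and $F_i(x)$ for the components of a tuple $x$, and put $\mathcal X_i=\{x\in\mathcal X:F_i(x)=0\}$. Define $\mathcal Y$, $B$, $G_i$ and $\mathcal Y_i$ in the same way. Set
$$\alpha=1-\min_i\frac{\dim A(\mathcal X_i)}{k\ell},\qquad\beta=1-\min_i\frac{\dim B(\mathcal Y_i)}{\ell m}.$$

**Lemma 2.** *We have $\alpha\le\bar\varepsilon_A$ and $\beta\le\bar\varepsilon_B$. Moreover, for all $x\in\mathcal X$, $y\in\mathcal Y$ and $|\mathcal I|=\tau$,*
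$$A(x)B(y)=\sum_{i\in\mathcal I}D_{\mathcal I,i}\big(F_i(x)G_i(y)\big).\tag{3}$$

*Proof.* By independence, (3) holds on the product of the two supports. Both sides are bilinear, so it holds on $\mathcal X\times\mathcal Y$.

Two tuples in the support with the same $\mathbf F_i$ differ by an element of $\mathcal X_i$. Hence $\mathbf F_i$ determines the class of $\mathbf A$ modulo $A(\mathcal X_i)$. If the quotient has dimension $d$, it has a basis consisting of the classes of $d$ matrix units. Given all other entries of $\mathbf A$, the class determines these $d$ entries. Thus $I(\mathbf A;\mathbf F_i)\ge dH(\mathtt A)$. The same argument applies to $\mathbf B$. ∎

From now on $\tau=3$. Transposition exchanges the roles of the two inputs. For $\mathcal S\subseteq[n-1]$, let
$$\mathcal P_{\mathcal S}=\big\{(A(x_i))_{i\in\mathcal S}:\ x_i\in\mathcal X_i,\ F_n(x_i)\text{ is the same for all }i\in\mathcal S\big\}.$$
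View its members as $k\times|\mathcal S|\ell$ matrices, and let $L_{\mathcal S}\subseteq(\mathbb F_q^\ell)^{\mathcal S}$ be the span of all their rows. Define $L'_{\mathcal S}$ in the same way from $\mathcal Y$, using columns. Deleting a component maps $L_{123}$ into the corresponding $L_{ij}$.

The pairs $(x_i,x_j)$ that define $\mathcal P_{ij}$ are those with $x_i-x_j\in\mathcal X_n$. Consequently, $x_i$, $x_j$ and $x_i-x_j$ range over
$$\mathcal X_i\cap(\mathcal X_j+\mathcal X_n),\qquad\mathcal X_j\cap(\mathcal X_i+\mathcal X_n),\qquad\mathcal X_n\cap(\mathcal X_i+\mathcal X_j),\tag{4}$$
respectively. For a *slope* $c\in\mathbb F_q$ put $\Gamma_c=\{(v,cv):v\in\mathbb F_q^\ell\}$, and put $\Gamma_\infty=\{(0,v):v\in\mathbb F_q^\ell\}$.

**Lemma 3.** *(a) For distinct $h,i,j\in[n]$, if $x\in\mathcal X_i\cap\mathcal X_j$ and $y\in\mathcal Y_h$, then $A(x)B(y)=0$. Consequently, $\dim A(\mathcal X_i\cap\mathcal X_j)\le\beta k\ell$ and, symmetrically, $\dim B(\mathcal Y_i\cap\mathcal Y_j)\le\alpha\ell m$.*

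*(b) For distinct $i,j\in[n-1]$, all $(v_i,v_j)\in L_{ij}$ and $(w_i,w_j)\in L'_{ij}$ satisfy $v_i\cdot w_j=v_j\cdot w_i$. Consequently, $\dim L_{ij}+\dim L'_{ij}\le2\ell$.*

*Proof.* (a) All three terms of (3) vanish for $\mathcal I=\{h,i,j\}$. The columns of the matrices in $B(\mathcal Y_h)$ span a space of dimension at least $(1-\beta)\ell$. Every row of $A(x)$ lies in its orthogonal complement, which has dimension at most $\beta\ell$.

(b) Let $(x_i,x_j)$ and $(y_i,y_j)$ be pairs as in the definitions of $L_{ij}$ and $L'_{ij}$. With $\mathcal I=\{i,j,n\}$, only the term of worker $n$ survives in (3):
$$A(x_i)B(y_j)=D_{\mathcal I,n}\big(F_n(x_i)G_n(y_j)\big)=D_{\mathcal I,n}\big(F_n(x_j)G_n(y_i)\big)=A(x_j)B(y_i).$$
Comparing entries gives the identity. The form $v_i\cdot w_j-v_j\cdot w_i$ is non-degenerate on $\mathbb F_q^{2\ell}$, which gives the dimension bound. ∎

**Lemma 4.** *(a) For non-empty $\mathcal S\subseteq[n-1]$,*
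$$\dim L_{\mathcal S}\ge\tfrac1k\dim\mathcal P_{\mathcal S}\ge\big(1-|\mathcal S|\alpha-(|\mathcal S|-1)\eta\big)\ell.$$
*(b) $\dim L_{ij}\le(1+2\beta+\eta)\ell$.*

*(c) For $c\in\{0,1,\infty\}$, $\dim(L_{ij}\cap\Gamma_c)\le(\alpha+2\beta+\eta)\ell$.*

*Proof.* (a) In each $\mathcal X_i$, choose a subspace that $A$ maps isomorphically onto $A(\mathcal X_i)$. The product of these subspaces has dimension at least $|\mathcal S|(1-\alpha)k\ell$. Equality of the $F_n(x_i)$ imposes at most $(|\mathcal S|-1)(1+\eta)k\ell$ linear conditions.

(b) Apply (a) to $L'_{ij}$ and use Lemma 3(b).

(c) For any two workers $f\neq g$, Lemma 3(a) gives
$$\dim G_g(\mathcal Y_f)=\dim\frac{\mathcal Y_f}{\mathcal Y_f\cap\mathcal Y_g}\ge\dim B(\mathcal Y_f)-\dim B(\mathcal Y_f\cap\mathcal Y_g)\ge(1-\alpha-\beta)\ell m.$$
The space $\mathcal Y_f+\mathcal Y_g$ is the preimage of $G_g(\mathcal Y_f)$ under $G_g$. Its codimension in $\mathcal Y$ is therefore at most $(\alpha+\beta+\eta)\ell m$. For a third worker $h$, it follows that
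$$\dim B\big(\mathcal Y_h\cap(\mathcal Y_f+\mathcal Y_g)\big)\ge(1-\alpha-2\beta-\eta)\ell m.$$
By the analogue of (4) for $\mathcal Y$, each of the maps $w_j$, $w_j-w_i$ and $w_i$ has rank at least $(1-\alpha-2\beta-\eta)\ell$ on $L'_{ij}$. If $(v,0)$, $(v,v)$ or $(0,v)$ lies in $L_{ij}$, then by Lemma 3(b) the vector $v$ is orthogonal to the image of the first, second or third map, respectively. ∎

The next lemma is the key step. It uses the size of the responses to show that most of $L_{ij}$ has a single slope, and that this slope lies in $\mathbb F_q$.

**Lemma 5.** *Let $n\ge4$ and $\alpha+\beta+\eta<1/9$. For distinct $i,j\in[n-1]$ there is $c_{ij}\in\mathbb F_q\setminus\{0,1\}$ such that $L_{ij}\cap\Gamma_{c_{ij}}$ has codimension at most $(2\alpha+4\beta+3\eta)\ell$ in $L_{ij}$.*

*Proof.* Pick a worker $h\notin\{i,j,n\}$, and let
$$\mathcal W=\operatorname{span}\big\{(M_iZ,M_jZ):\ (M_i,M_j)\in\mathcal P_{ij},\ Z\in B(\mathcal Y_h)\big\}.$$
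Write $M_i=A(x_i)$, $M_j=A(x_j)$ and $Z=B(y)$ as in the definitions. By (3) for $\{i,h,n\}$ and for $\{j,h,n\}$, both $M_iZ$ and $M_jZ$ are fixed linear functions of the single matrix $F_n(x_i)G_n(y)=F_n(x_j)G_n(y)$. Hence
$$\dim\mathcal W\le(1+\eta)km.\tag{5}$$

We bound $\dim\mathcal W$ from below by counting leading terms. For $a\in[k]$, let $P_a\subseteq L_{ij}$ be the space of $a$-th rows of those members of $\mathcal P_{ij}$ whose first $a-1$ rows vanish. For $b\in[m]$, let $Q_b\subseteq\mathbb F_q^\ell$ be the space of $b$-th columns of those members of $B(\mathcal Y_h)$ whose first $b-1$ columns vanish. The dimensions of these spaces add up to $\dim\mathcal P_{ij}$ and $\dim B(\mathcal Y_h)$, respectively, so
$$\sum_a\dim P_a\ge(1-2\alpha-\eta)k\ell,\qquad\sum_b\dim Q_b^\perp\le\beta\ell m.\tag{6}$$
Let $r_{ab}\in\{0,1,2\}$ be the dimension of
$$\operatorname{span}\{(v_i\cdot w,\ v_j\cdot w):\ (v_i,v_j)\in P_a,\ w\in Q_b\}\subseteq\mathbb F_q^2.$$
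View the members of $\mathcal W$ as $k\times m$ arrays with entries in $\mathbb F_q^2$. Each vector in this span is the $(a,b)$ entry of a member of $\mathcal W$ whose first $a-1$ rows and first $b-1$ columns vanish. Ordering the positions lexicographically gives
$$\sum_{a,b}r_{ab}\le\dim\mathcal W.\tag{7}$$

Let $\mu$ be the larger of $\frac12\dim L_{ij}$ and $\max_c\dim(L_{ij}\cap\Gamma_c)$, where $c$ ranges over $\mathbb F_q\cup\{\infty\}$. We claim that
$$\dim P_a\le2\dim Q_b^\perp+r_{ab}\,\mu.\tag{8}$$

- If $r_{ab}=0$, then $P_a\subseteq Q_b^\perp\times Q_b^\perp$.
- If $r_{ab}=1$, a fixed non-trivial linear combination of $v_i$ and $v_j$ maps $P_a$ into $Q_b^\perp$. Its kernel on $P_a$ lies in some $L_{ij}\cap\Gamma_c$.
- If $r_{ab}=2$, then $\dim P_a\le\dim L_{ij}\le2\mu$.

Summing (8) over $(a,b)$ and using (5)–(7) yields $(1+\eta)\mu\ge(1-2\alpha-2\beta-\eta)\ell$. Since $\mu\le\ell$,
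$$\mu\ge(1-2\alpha-2\beta-2\eta)\ell>\tfrac79\ell.$$
Lemma 4(b) gives $\frac12\dim L_{ij}<\frac{11}{18}\ell$, so $\mu=\dim(L_{ij}\cap\Gamma_c)$ for some $c$. Lemma 4(c) excludes $c\in\{0,1,\infty\}$. Subtracting the bound on $\mu$ from Lemma 4(b) gives the codimension. ∎

*Proof of Theorem 1.* Suppose that $\alpha+\beta+\eta<1/9$. For $q=2$, Lemma 5 is already a contradiction. Otherwise, the $n-2\ge q-1$ slopes $c_{12},\dots,c_{1,n-1}$ take at most $q-2$ values. After relabelling, $c_{12}=c_{13}=c$.

By Lemmas 4(a) and 5, the vectors of $L_{123}$ with $v_2=cv_1=v_3$ form a space of dimension at least
$$\big(1-3\alpha-2\eta-2(2\alpha+4\beta+3\eta)\big)\ell=(1-7\alpha-8\beta-8\eta)\ell.$$
Since $c\ne0$, deleting $v_1$ embeds this space in $L_{23}\cap\Gamma_1$. Lemma 4(c) now gives $8\alpha+10\beta+9\eta\ge1$. By symmetry, $10\alpha+8\beta+9\eta\ge1$. The average of these inequalities contradicts our assumption. Hence $\alpha+\beta+\eta\ge1/9$, and Lemma 2 proves the first statement.

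For the second statement, choose disjoint sets $\mathcal T,\mathcal T'$ of $z-1$ workers each. Replace $\mathcal X$ by its subspace on which $F_i=0$ for all $i\in\mathcal T$, and $\mathcal Y$ by its subspace on which $G_i=0$ for all $i\in\mathcal T'$. The terms of these workers vanish in (3), so (3) holds for every triple of the remaining $n-2z+2$ workers. The argument above used only (3), the overhead, and the definitions of $\alpha$ and $\beta$, so it applies to the new spaces. The proof of Lemma 2, applied to the coalitions $\mathcal T\cup\{i\}$ and $\mathcal T'\cup\{i\}$, bounds the new $\alpha$ and $\beta$ by the leakages to $z$ workers. ∎

For memoryless schemes we can reduce to $\ell=1$. The slopes are then exact, and dimensions can be replaced by entropies. We use conditionally independent copies, a device familiar from [13].

**Proposition 1.** *Let $\ell=1$ and $n>q$, and let $\mathcal X,\mathcal Y$ satisfy (3) for all triples. Let $X$ be any random variable on a coset of $\mathcal X$, and put*
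$$E_A=\min_iH\big(A(X)\mid F_i(X)\big),\qquad U_A=\max_iH\big(F_i(X)\big).$$
*Define $E_B,U_B$ from any random variable on a coset of $\mathcal Y$. Then at least one of the following holds:*

*(i) $U_A\ge2E_A$;*

*(ii) $U_B\ge2E_B$;*

*(iii) $U_A\ge\frac32E_A$ and $U_B\ge\frac32E_B$.*

*Moreover, $E_B>0$ implies $U_A\ge E_A$, and $E_A>0$ implies $U_B\ge E_B$.*

*Proof.* If $E_B>0$, every $B(\mathcal Y_h)$ is non-zero. As $\ell=1$, Lemma 3(a) gives
$$A(\mathcal X_i\cap\mathcal X_j)=0\quad\text{for all }i\ne j.\tag{9}$$
Two shares then determine $A(X)$, so $E_A\le U_A$. Together with symmetry, this proves the last statement.

Now assume that (i) and (ii) fail. Then $E_A,E_B>0$ and (9) holds. To *resample* a copy of $X$ *at* $i$ means to draw a fresh value from the law of $X$, conditioned on having the same $i$-th share. The result has the law of $X$ and differs from the old value by an element of $\mathcal X_i$. Its $A$-component has entropy at least $E_A$ given everything drawn before.

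*Step 1: $A(\mathcal X_i\cap(\mathcal X_j+\mathcal X_h))\ne0$ for distinct $h,i,j$.* Suppose otherwise. Resample $X$ at $i$ to get $X'$, resample $X'$ at $j$ to get $X''$, and put $V=F_h(X'')$. In two outcomes with the same $(X,V)$, the values of $X'$ differ by an element of $\mathcal X_i\cap(\mathcal X_j+\mathcal X_h)$. So $(X,V)$ determines $A(X')$. By (9), $(X',V)$ determines $A(X'')$. Therefore
$$U_A\ge H(V\mid X)\ge H(A(X')\mid X)+H(V\mid X,X')\ge E_A+H(A(X'')\mid X,X')\ge2E_A,$$
a contradiction. The same statement holds for $\mathcal Y$.

*Step 2: after relabelling, $L_{123}=0$.* By Step 1 and (4), none of $v_i$, $v_j$, $v_i-v_j$ vanishes identically on $L_{ij}\subseteq\mathbb F_q^2$. Likewise $L'_{ij}\ne0$. Lemma 3(b) forces $L_{ij}=\Gamma_{c_{ij}}$ with $c_{ij}\in\mathbb F_q\setminus\{0,1\}$. This is impossible for $q=2$. For $q\ge3$ we may again assume $c_{12}=c_{13}$. Every vector of $L_{123}$ then has $v_3=v_2=c_{12}v_1$ and $v_3=c_{23}v_2$, so it is zero.

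*Step 3: (iii) holds.* Resample $X$ at $1$ to get $X_1$. Independently resample $X_1$ at $2$ and at $3$ to get $X_2$ and $X_3$. Take two outcomes with the same $(X,F_n(X_2),F_n(X_3))$, and let $\Delta_i$ be the difference of their values of $X_i$. Then
$$\Delta_1\in\mathcal X_1,\qquad\Delta_1-\Delta_2\in\mathcal X_2,\qquad\Delta_1-\Delta_3\in\mathcal X_3,$$
and these three elements have the same image under $F_n$. By Step 2, $A(\Delta_i)=0$ for $i=1,2,3$. Hence
$$2U_A\ge H\big(F_n(X_2),F_n(X_3)\mid X\big)\ge H\big(A(X_1),A(X_2),A(X_3)\mid X\big)\ge3E_A.$$
By symmetry, $2U_B\ge3E_B$. ∎

*Proof of Theorem 2.* For a memoryless scheme, $\mathcal X=\mathcal X_\circ^{\ell}$ and $\mathcal Y=\mathcal Y_\circ^{\ell}$, where $\mathcal X_\circ$ and $\mathcal Y_\circ$ are the spaces of one encoded column and one encoded row. Restricting (3) to the first inner coordinate shows that Proposition 1 applies to $\mathcal X_\circ,\mathcal Y_\circ$.

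For (a) and (b), use the uniform distributions on these spaces. Then
$$E_A=(1-\alpha)k,\qquad U_A\le k',\qquad E_B=(1-\beta)m,\qquad U_B\le m'.$$
If $\eta=0$, the three alternatives give $\alpha\ge\frac12$, or $\beta\ge\frac12$, or $\alpha,\beta\ge\frac13$. Lemma 2 proves (a). Under perfect privacy $\alpha=\beta=0$, so $(k'/k,m'/m)$ is componentwise at least $(2,1)$, $(1,2)$ or $(\frac32,\frac32)$. This proves (b).

For (c), use the actual distributions of an encoded column and an encoded row. A column of a share is described by its zero pattern and its non-zero values, so
$$U_A\le\kappa_A(1-s)k+(1+\eta)k\log_q2,\qquad E_A\ge(1-\bar\varepsilon_A)(1-s)k\log_q(q-1).$$
For fixed $\nu$, the inequality $U_A\ge\nu E_A$ thus implies $\kappa_A\ge\nu-o(1)$, and similarly for $\mathbf B$. By Proposition 1, $(\kappa_A,\kappa_B)$ is componentwise at least $(2,1)$, $(1,2)$ or $(\frac32,\frac32)$, up to $o(1)$. ∎

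## VI. Conclusion

For $q\ge3$, separate encoders and linear zero-error decoding, $q$ is the largest number of workers that can be served with three responses, input-sized tasks and small leakage. Larger matrices, non-linear encoders and dense shares do not raise this number. Beyond it, memoryless schemes must pay a factor of two, which suffices, or wait for a fourth response.

Two constants remain undetermined. For uniform inputs and $\eta=0$, the least total leakage of general schemes on large matrices lies between $1/9$ and $1/2$. For sparse inputs, we have not shown that the memoryless bound $1/2$ is attained. Our converse also does not cover joint encoding of the two inputs, or decoders that depend on the pads.

## Appendix

### A. Proof of Theorem 3(a)

Identify a column of $\mathbf A$ with a pair $(a_0,a_1)$ over $\mathbb F_{q^{k/2}}$, and a row of $\mathbf B$ with an element $b\in\mathbb F_{q^m}$. Draw $a_2$ and $t$ uniformly from the respective fields. Encode by (2), with distinct $\theta_i\in\mathbb F_{q^{k/2}}$ and distinct $\phi_i\in\mathbb F_{q^m}^*$. Then $\eta=0$.

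Fix three workers $h,i,j$, and let $\mathbf P_h$ be the matrix over $\mathbb F_q$ whose columns represent the elements $p_h$ of Section III. The calculation there shows that $\mathbf P_h$ is obtained from $\mathbf F_i$, and also from $\mathbf F_j$, by a fixed left multiplication. The responses therefore give $\mathbf P_h\mathbf G_i$ and $\mathbf P_h\mathbf G_j$. Since $\mathbf B$ is a sum of fixed right multiples of $\mathbf G_i$ and $\mathbf G_j$, they give $\mathbf P_h\mathbf B$. Since $\mathbf A$ is a sum of fixed left multiples of the three matrices $\mathbf P_h,\mathbf P_i,\mathbf P_j$, they give $\mathbf{AB}$.

The share $\mathbf G_i$ is independent of $\mathbf B$. The lower half of $\mathbf F_i$ is uniform and independent of $\mathbf A$. The upper half is a linear function of $\mathbf A$ of rank $k\ell/2$. For uniform inputs, $(\bar\varepsilon_A,\bar\varepsilon_B)=(\frac12,0)$.

For perfect privacy, identify a column with $a_0\in\mathbb F_{q^k}$ instead, and draw both $a_1$ and $a_2$ uniformly. The decoder is unchanged, $\mathbf F_i$ is uniform given $\mathbf A$, and $(k',m')=(2k,m)$. ∎

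### B. Proof of Theorem 3(b)

**Lemma 6.** *Let $q\ge5$. Consider at most $n^4q^4$ subsets of $(\mathbb F_q^*)^n$, each containing at most a fraction $3/(q-1)$ of all labels. There is a labelled linear $[N,K]$ code with $N=O(q^2\log(qn))$ and $K\ge(1-4/q)N$ that corrects, for each of these subsets, the erasure of all positions whose label lies in it.*

*Proof.* Let $\gamma$ be the midpoint of $3/(q-1)$ and $4/q$. It is at distance at least $1/(8q)$ from both. Draw $N$ independent uniform labels. By Hoeffding's inequality, a given erasure pattern has more than $\gamma N$ positions with probability at most $e^{-N/(32q^2)}$. Next, draw a uniform parity-check matrix with $\lfloor4N/q\rfloor$ rows. A given set of at most $\gamma N$ columns is dependent with probability at most $q^{1-N/(8q)}$. A union bound completes the proof. ∎

Use this code in Construction 2, in systematic form on an information set. Let $\tilde{\mathbf A},\tilde{\mathbf B}$ be the extended inputs. In each $N\times N$ block of $\tilde{\mathbf A}\tilde{\mathbf B}$, all rows and columns are codewords, and the systematic part is a block of $\mathbf{AB}$. Fix the set $\mathcal I$ of responding workers.

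*Three responses.* Call a label bad if two of its coordinates in $\mathcal I$ coincide. At most a fraction $3/(q-1)$ of the labels is bad. Section III recovers each entry of $\tilde{\mathbf A}\tilde{\mathbf B}$ whose row and column labels are both good.

*Four responses.* Call a column label $\phi$ bad if three of its coordinates in $\mathcal I$ coincide. The fraction of such labels is at most $4/(q-1)^2\le3/(q-1)$. For good $\phi$, the set $\mathcal I$ splits into two pairs, each with two different values $\phi_i$. The determinant of the system (1), whose rows are $(1,\theta_i,\phi_i,\theta_i\phi_i)$, is non-zero when $\theta_i=0$ on one pair and $\theta_i=1$ on the other. It is therefore a non-zero quadratic polynomial in $\theta$. By the Schwartz–Zippel lemma it vanishes for at most a fraction $2/(q-1)$ of the row labels, which we call bad for $\phi$. All other entries of that column are recovered from (1).

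In both versions, there are at most $n^4q^4$ sets of bad labels as $\mathcal I$ and $(\phi_i)_{i\in\mathcal I}$ vary, so Lemma 6 applies. Erasure decoding completes first the good columns and then all rows. Every step is linear.

Given the flags, each share is uniform on the positions that come from flagged entries and is zero elsewhere. For (2) this holds because $(a_1,a_2)\mapsto(a_1-\theta_ia_0,\,a_2-\theta_ia_1)$ is a bijection. The parity flags are constant, so the leakages are at most $\varepsilon_0$.

The dimensions and the sparsity follow from $K/N\ge1-4/q$. For $s_d=s$, counting flagged entries gives
$$\kappa_B\le1+\frac4{(q-4)(1-s)}.$$
The same bound holds for $\kappa_A$ in the four-response version, and twice this bound holds in the three-response version. ∎

### C. Proof of Theorem 3(c)

We use shifts in place of evaluation points, as in [14], [15]. Read the columns of $\mathbf A$ as polynomials in $x$, and the rows of $\mathbf B$ as polynomials in $y$. Let $\mathbf R$ have $k+n-1$ rows and $\mathbf S$ have $m+n-1$ columns, read in the same way. Independently of everything else, each pad entry is switched off (set to zero) with probability $s_d/s$ and is uniform otherwise. Put
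$$\mathbf F_i=x^{n-1}\mathbf A+x^{i-1}\mathbf R,\qquad\mathbf G_i=y^{n-1}\mathbf B+y^{i-1}\mathbf S.$$
The entries of $\mathbf F_i\mathbf G_i$ are the coefficients of
$$(xy)^{n-1}\mathbf{AB}+x^{i-1}\,y^{n-1}\mathbf{RB}+y^{i-1}\,x^{n-1}\mathbf{AS}+(xy)^{i-1}\,\mathbf{RS}.$$
Four responses form a linear system over $\mathbb F_q(x,y)$ with rows $(1,x^{i-1},y^{i-1},(xy)^{i-1})$. Substituting $y=x^2$ turns its determinant into a Vandermonde determinant with distinct nodes $x^{i-1}$, so the system is invertible. Hence $\mathbf{AB}$ is an $\mathbb F_q$-linear function of the responses.

In each share, every input entry is added to its own pad entry. Even a worker who is told which pads are switched off learns only the input entries under those pads. The relative leakage is thus at most $s_d/s$. Each entry of a share is zero with probability at least $s\cdot s_d/s=s_d$. ∎
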